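# On Choosing a Norm for Heavy-Tailed Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which norms can be used to assign points from a heavy-tailed mixture to their nearest centers. Dasgupta, Hopcroft, Kleinberg and Sandler showed that for symmetric unimodal product distributions of bounded median radius, $L_1$ succeeds at a dimension-free separation and $L_2$ does not. We prove that their choice is exactly optimal. For every separation and slope, the smallest worst-case error of any norm on $\mathbb R^d$ converges, as $d\to\infty$, to that of $L_1$. Moreover, any norm with a constant advantage over random guessing is equivalent to $L_1$ after averaging over signs and discarding a bounded number of coordinates.

For tails decaying like $u^{-\alpha}$, we show that the norms allowing a dimension-free separation stop at Rademacher type $1+\alpha/2$. For Cauchy-like tails, the best norm within a factor of two of $L_2$ needs separation $\Theta(d^{1/4})$.

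## 1. Introduction

Many algorithms for learning mixture models end with the same step: each sample is assigned to the closest estimated center. For spherical Gaussians the right notion of closeness is Euclidean. For heavy-tailed distributions of unknown shape, the choice is much less clear.

Dasgupta, Hopcroft, Kleinberg and Sandler [5] studied components with independent, symmetric, unimodal coordinates and no moment assumptions. They proved that the nearest center in $L_1$ is usually the correct one, provided the centers are far apart and their difference is spread over enough coordinates. Neither requirement depends on the dimension. They also showed that $L_2$ fails for Cauchy coordinates. Subsequent work on heavy-tailed mixtures has concentrated on efficient algorithms [4, 11, 12].

The choice of distance has mostly been studied by comparing specific candidates. Examples are median-based and thresholded classifiers [3, 8], distance contrast in $L_p$ [1], the suboptimality of $L_1$ labeling under Gaussian noise [10], and comparisons of the $L_1$ and $L_2$ clustering objectives [7]. Robust statistics has minimax theorems for one-dimensional location estimates [9, 14]. We know of no earlier result for this classification problem that ranges over all norms.

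**The Present Work: Classification with Arbitrary Norms.** A norm may weight coordinates by rank, mix them through a linear map, or treat them as entries of a matrix. We allow every norm, with no assumption of smoothness or coordinate symmetry, and answer three questions.

- Does any norm have a smaller worst-case error than $L_1$?
- Can a norm that does not resemble $L_1$ succeed at all?
- Which further norms become usable as the tails get lighter?

**Notation.** We write $e_i$ for the coordinate vectors, $x_A$ for $\sum_{i\in A}x_ie_i$, and $\Phi$ for the standard normal distribution function. The variables $\sigma_i$ are independent uniform signs. The vector $z$ has independent Laplace coordinates of density $e^{-|u|}/2$.

For a norm or seminorm $N$, we fix a measurable subgradient $g(x)$. Thus $\langle g(x),x\rangle=N(x)$, and $\langle g(x),y\rangle\le N(y)$ for all $y$. We use the *contraction principle* [13]: if the $y_i$ are independent, symmetric and integrable, then $\mathbf E\,N(\sum a_iy_ie_i)$ is non-decreasing in each $|a_i|$.

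**Separation Conditions.** Nearest-center classification is scale invariant, so we take the bound on the median radius to be 1. For $0\le\alpha\le2$, the class $\mathcal F_\alpha$ consists of the distributions with independent coordinates whose densities are symmetric about 0, are non-increasing on $[0,\infty)$, and satisfy
$$\Pr[|x_i|\ge u]\le \frac1{2u^\alpha}\qquad\text{for all }u\ge1 .$$
Different coordinates may have different laws. The classes $\mathcal F_0$ and $\mathcal F_1$ are those of [5], centered at the origin.

Suppose a sample is displaced by $x$ from its own center, and let $\mu$ be that center minus a competing one. The competing center is closer exactly when the *margin*
$$Q_N(x,\mu)=N(x+\mu)-N(x)$$
is negative. We write $Q_p$ for the margin of $L_p$.

**Definition 1** *Let $\Delta,h\ge1$. A vector $\mu$ is $(\Delta,h)$-separated if $\|\mu\|_2\ge\Delta$ and its slope $\|\mu\|_2/\|\mu\|_\infty$ is at least $h$. The error $\mathrm{err}_\alpha(N;\Delta,h)$ of a norm $N$ on $\mathbb R^d$, $d\ge h^2$, is the supremum of $\Pr[Q_N(x,\mu)<0]$ over all such $\mu$ and all laws of $x$ in $\mathcal F_\alpha$. We write $\varepsilon^*(\Delta,h)$ for the supremum over $d$ of $\mathrm{err}_0(L_1;\Delta,h)$.*

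Taking $h=1$ removes the slope condition. Ties are not counted as errors, which only strengthens the lower bounds. Breaking ties fairly would leave $\varepsilon^*$ unchanged, since an extra coordinate with a tiny $\mu_i$ acts as a coin.

Three observations will be used without comment.

1. The margins $Q_N(x,\mu)$ and $Q_N(x,-\mu)$ have the same law and a nonnegative sum. So the error is at most $1/2$.
2. By convexity, $Q_N(x,s\mu)\ge sQ_N(x,\mu)$ for $s\ge1$. So in upper bounds we may assume $\|\mu\|_2=\Delta$.
3. In lower bounds we may let some coordinates of $x$ be identically zero. To justify this, give them vanishingly small uniform noise and apply Fatou's lemma.

**Overview of Results.** Our main result (Theorem 3.9) is that for all $\Delta$ and $h$,
$$\lim_{d\to\infty}\ \inf_{N\text{ a norm on }\mathbb R^d}\ \mathrm{err}_0(N;\Delta,h)=\varepsilon^*(\Delta,h).$$
For large slope, this value tends to $\Phi(-\Delta/4)$. The bound is not information-theoretic: a simple rule that uses the median radius does strictly better.

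Second (Theorem 3.5), suppose that $\max_iN(e_i)=1$ and that the error of $N$ on $\mathcal F_0$ is bounded away from $1/2$. Then
$$c\|a\|_1\le\mathbf E\,N\Big(\sum_i\sigma_ia_ie_i\Big)\le\|a\|_1$$
for every $a$ that vanishes on a fixed set of $O(1)$ coordinates. The constants do not depend on $d$. The average over signs cannot be dropped.

Third, for $0<\alpha<2$, the norm $L_p$ succeeds on $\mathcal F_\alpha$ whenever $1<p<1+\alpha/2$. In contrast, all norms with a bounded type $q$ constant, for a fixed $q>1+\alpha/2$, need a separation polynomial in $d$ (Corollary 4.2). For the class $\mathcal F_1$ of [5], the boundary is therefore at $3/2$. For $1\le\alpha<2$, the best norm within a factor of two of $L_2$ needs separation $\Theta(d^{(2-\alpha)/4})$ (Corollary 4.3).

The idea behind the lower bounds is that a margin is a linear term of random sign plus a nonnegative curvature term. A few outliers force the linear term to be large, so a successful norm needs substantial curvature. Since a norm is homogeneous, its average curvature is bounded by its average value. On $\mathcal F_0$ this forces the value to be comparable to that of $L_1$. To remove the constant factors, we use Ramsey's theorem to find coordinates on which the norm makes the same decisions as $L_1$.

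## 2. Classification with $L_p$ norms

We first compute the benchmark. The following lemma sharpens the calculation in [5, Lemma 2.1].

**Lemma 2.1** *If $h\ge\Delta$, then $\varepsilon^*(\Delta,h)\le e^{-\Delta^2/32}$. Moreover, $\varepsilon^*(\Delta,h)\to\Phi(-\Delta/4)$ as $h\to\infty$.*

*Proof.* Write $Q_1=\sum q_i$, where $q_i=|x_i+\mu_i|-|x_i|$ and $|q_i|\le|\mu_i|$. Symmetry and unimodality give
$$\mathbf E\,q_i=\int_0^{|\mu_i|}\Pr[|x_i|\le u]\,du,\qquad \Pr[|x_i|\le u]\ge\frac{\min(u,1)}2. \tag{1}$$
If $\|\mu\|_2=\Delta\le h$, then every $|\mu_i|$ is at most 1, and so
$$\mathbf E\,Q_1\ge\Delta^2/4,\qquad \operatorname{Var}Q_1\le\Delta^2. \tag{2}$$
Hoeffding's inequality gives the first claim.

As $h\to\infty$, the summands become uniformly small. Lindeberg's theorem, applied along subsequences on which the variance converges, gives $\limsup\varepsilon^*\le\Phi(-\Delta/4)$. The limit is attained by taking $x_i$ uniform on $[-2,2]$ and $\mu_i=\Delta/\sqrt d$, with $d\to\infty$. ■

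Lighter tails allow larger exponents. The condition below is the classical one for $M$-estimates, that the score have finite variance [9].

**Lemma 2.2** *Let $1<p<1+\alpha/2$ and $\varepsilon>0$. There is a $\Delta$, independent of $d$, such that $\mathrm{err}_\alpha(L_p;\Delta,1)\le\varepsilon$.*

*Proof.* Let $\|\mu\|_2=\Delta$. Since $p<2$, Taylor's formula gives
$$\|x+\mu\|_p^p-\|x\|_p^p\ \ge\ p\sum_i\mu_i\operatorname{sign}(x_i)|x_i|^{p-1}+\frac{p(p-1)}2\sum_i\mu_i^2(|x_i|+\Delta)^{p-2}.$$
The first sum has mean zero, and its variance is $O(\Delta^2)$ because $2p-2<\alpha$. So it is $O(\Delta/\sqrt\varepsilon)$ in absolute value with probability $1-\varepsilon/2$.

Choose $T=T(\alpha,\varepsilon)$ with $\Pr[|x_i|>T]\le\varepsilon/4$. By Markov's inequality, with probability $1-\varepsilon/2$ the coordinates with $|x_i|\le T$ carry at least half of $\sum\mu_i^2$. The second sum is then at least $\Delta^2(T+\Delta)^{p-2}/2$, which dominates for large $\Delta$. ■

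**Norms vs. other rules: an example.** Let $\psi$ be Huber's function [9], which clips its argument to $[-1,1]$. Apply it to each coordinate of the displacement of a sample from the midpoint of the two centers, and classify by the sign of $\sum_i\mu_i\psi(x_i+\mu_i/2)$.

Let $\|\mu\|_2=\Delta$ and $h\to\infty$. By (1), the mean of this statistic is at least $(1-o(1))\Delta^2/4$. Its variance is at most $(2/3+o(1))\Delta^2$, since $\mathbf E\,\psi(x_i)^2\le\int_0^12u(1-u/2)\,du=2/3$. The limiting error on $\mathcal F_0$ is thus at most $\Phi(-\sqrt{3/2}\,\Delta/4)$. Consequently, the optimality of $L_1$ among norms cannot be proved by comparison with the Bayes-optimal rule.

## 3. Optimality of the $L_1$ norm

In this section we prove the main theorem. We first show that a norm with any constant advantage over guessing is comparable to $L_1$ on average. We then show that every instance that is hard for $L_1$ can be turned into an almost equally hard instance for such a norm. Throughout, $0<\gamma\le1/2$ denotes the advantage.

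### 3.1. Norms that do better than guessing

**Curvature.** The first lemma compares the linear part of a margin with its mean.

**Lemma 3.1** *Let $x$ and $\mu$ be integrable random vectors such that $(x,\mu)$ and $(x,-\mu)$ have the same law. For every $\theta>0$,*
$$\Pr[Q_N(x,\mu)<0]\ \ge\ \tfrac12\Pr\big[|\langle g(x),\mu\rangle|>\theta\big]-\frac{\mathbf E\,Q_N(x,\mu)}\theta .$$

*Proof.* The sum $Y=Q_N(x,\mu)+Q_N(x,-\mu)$ is nonnegative, so $\Pr[Y>\theta]\le2\,\mathbf E\,Q_N/\theta$. Also $Q_N(x,\pm\mu)\ge\pm\langle g(x),\mu\rangle$. If $|\langle g(x),\mu\rangle|>\theta\ge Y$, then one of the two margins exceeds $Y$, and the other is negative. The two margins have the same law, and the claim follows. ■

To bound the mean, we show that a small random shift of Laplace noise costs no more than a small dilation.

**Lemma 3.2** *Let $a_i>0$ for $i\in A$. Let the $\mu_i$ be symmetric, independent of each other and of $z$, with $|\mu_i|\le a_i$ and variance $v_i$. Then*
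$$\mathbf E\,N\Big(\sum_{i\in A}(a_iz_i+\mu_i)e_i\Big)\le\mathbf E\,N\Big(\sum_{i\in A}(a_i+2v_i/a_i)z_ie_i\Big).$$

*Proof.* We replace one coordinate at a time and drop its index. Put $a'=a+2v/a$. It suffices to show that $\mathbf E\,\varphi(az+\mu)\le\mathbf E\,\varphi(a'z)$ for all convex $\varphi$. For variables with equal means, this need only be checked for $\varphi(y)=(y-u)_+$ [16, Theorem 3.A.1]. By symmetry we may take $u\ge0$.

Let $G(u)=\mathbf E(az-u)_+$. Then $G(u)=\frac a2e^{-u/a}$ for $u\ge0$, and $G''(u)=e^{-|u|/a}/(2a)$ for all $u$. Since $|\mu|\le a$ and $\mathbf E\mu=0$,
$$\mathbf E\,G(u-\mu)\le G(u)+\frac v2\cdot\frac{e^{1-u/a}}{2a}\le\frac{a'}2e^{-u/a'}=\mathbf E(a'z-u)_+ .\qquad■$$

**Outliers.** Next we show that a few very noisy coordinates keep the linear term away from zero.

**Lemma 3.3** *Let $H$ be a nonempty set of coordinates with $N(e_j)\ge b>0$ for $j\in H$, and let $\beta>0$. Let $x=y+tz_H$, where $\mathbf E\,N(y)\le B$ and $t\ge2B/(\beta^2b)$. Let $\mu$ be independent of $x$ and have independent entries, with those in $H$ uniform on $[-\tau,\tau]$. Then*
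$$\Pr\big[|\langle g(x),\mu\rangle|>\beta^3b\tau/|H|\big]\ge1-5\beta .$$

*Proof.* Fix all but one entry of $z_H$. The values of that entry for which $N(z_H)\le2\beta b$ lie in an interval of length $4\beta$. Hence this event has probability at most $2\beta$. Together with Markov's inequality, this shows that with probability at least $1-4\beta$,
$$N(z_H)>2\beta b,\qquad N(y)\le B/\beta,\qquad\|z_H\|_1\le|H|/\beta .$$
In that case
$$t\langle g(x),z_H\rangle=N(x)-\langle g(x),y\rangle\ge tN(z_H)-2N(y)\ge t\beta b,$$
so $|g_j(x)|\ge\beta^2b/|H|$ for some $j\in H$. Condition on $x$ and on the entries of $\mu$ other than $\mu_j$. Then $\langle g(x),\mu\rangle$ is uniform on an interval of length at least $2\beta^2b\tau/|H|$. It violates the stated bound with probability at most $\beta$. ■

We also need the coordinates to have comparable weights.

**Lemma 3.4** *Suppose $\max_iN(e_i)=1$ and $\mathrm{err}_\alpha(N;\Delta,h)\le1/2-\gamma$. Then fewer than $\lceil h^2\rceil$ coordinates have $N(e_i)<b$, where $b=\gamma/(\Delta\lceil h^2\rceil)$.*

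*Proof.* Say $N(e_1)=1$, and suppose $S$ consists of $\lceil h^2\rceil$ such coordinates. The vector $\mu=\gamma e_1+\Delta\sum_{i\in S}e_i$ is $(\Delta,h)$-separated. Let $x=x_1e_1$, with $x_1$ uniform on $[-1,1]$. Then $Q_N(x,\mu)<|x_1+\gamma|+\gamma-|x_1|$. The right side is zero when $x_1\le-\gamma$, which has probability $(1-\gamma)/2>1/2-\gamma$. ■

We summarize this part in the following theorem.

**Theorem 3.5** *For all $\Delta,h,\gamma$ there are $c,C>0$ with the following property. Let $N$ be a norm on $\mathbb R^d$ with $\max_iN(e_i)=1$ and $\mathrm{err}_0(N;\Delta,h)\le1/2-\gamma$. Then there is a set $I$ of at most $C$ coordinates such that*
$$\mathbf E\,N\Big(\sum_i\sigma_ia_ie_i\Big)\ge c\sum_{i\notin I}|a_i|\qquad\text{for all }a\in\mathbb R^d .$$

*Proof.* We first fix constants, none of which depends on $d$. Let $b$ be as in Lemma 3.4, put $\beta=\gamma/5$, and choose an integer $K$ with $(3/4)^K\le\beta$. Let $s=\lceil\max(h^2,32\Delta^2)\rceil$ and $v=\Delta^2/s$. Choose $\tau\in(0,\sqrt v]$, and then $c_0>0$, so small that
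$$2K\tau^2+16\Delta^2c_0\le\beta\theta,\qquad\text{where }\theta=\beta^3b\tau/K .$$

We may assume $d\ge K+\lceil h^2\rceil$, since otherwise $I$ can contain every coordinate. Fix a set $J$ of $K$ coordinates with $N(e_j)\ge b$. Let $H$ contain each element of $J$ independently with probability $1/4$. Put $t=2d/(\beta^2b)$, and let $x_i=tz_i$ for $i\in H$ and $x_i=z_i/2$ otherwise. The law of $x$ is in $\mathcal F_0$, because $\Pr[|x_i|\ge1]\le1/4+e^{-2}<1/2$.

We claim that fewer than $s$ coordinates $i\notin J$ satisfy $\mathbf E[g_i(x)x_i]<c_0$. Suppose that $S$ is a set of $s$ such coordinates. Obtain $x'$ from $x$ by multiplying the entries in $S$ by $1-16v$. Their Laplace scale becomes $1/2-8v\ge1/4$, and the law of $x'$ is still in $\mathcal F_0$.

Independently, let $\mu_i=\sigma_i\sqrt v$ on $S$, let the $\mu_i$ be independent and uniform on $[-\tau,\tau]$ on $J$, and let $\mu_i=0$ elsewhere. This vector is always $(\Delta,h)$-separated.

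Apply Lemma 3.2 conditionally on $H$. It raises the scales on $S$ to at most $1/2$, and raises those on $J$ by at most $2\tau^2$. By contraction and the triangle inequality,
$$\mathbf E\,N(x'+\mu)\le\mathbf E\,N(x)+2K\tau^2 .$$
On the other hand,
$$\mathbf E\,N(x')\ge\mathbf E\langle g(x),x'\rangle=\mathbf E\,N(x)-16v\sum_{i\in S}\mathbf E[g_i(x)x_i]\ge\mathbf E\,N(x)-16\Delta^2c_0 .$$
Thus $\mathbf E\,Q_N(x',\mu)\le\beta\theta$. The set $H$ is empty with probability at most $\beta$, so Lemma 3.3 gives $\Pr[|\langle g(x'),\mu\rangle|>\theta]\ge1-6\beta$. By Lemma 3.1, some value of $\mu$ has error at least $1/2-4\beta>1/2-\gamma$. This contradiction proves the claim.

Let $I$ consist of $J$ and the coordinates in the claim. Choose $T=T(c_0)$ so that $y_i=x_i\mathbf 1[|x_i|\le T]$ satisfies $\mathbf E|x_i-y_i|\le c_0/2$ for $i\notin J$. Since $|g_i|\le1$, we have $\mathbf E[g_i(x)y_i]\ge c_0/2$ for $i\notin I$. Contraction, applied conditionally on the $|y_i|$, now gives
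$$T\,\mathbf E\,N\Big(\sum_i\sigma_ia_ie_i\Big)\ge\mathbf E\,N\Big(\sum_{i\notin I}|a_i|y_ie_i\Big)\ge\sum_{i\notin I}|a_i|\,\mathbf E[g_i(x)y_i]\ge\frac{c_0}2\sum_{i\notin I}|a_i| .\qquad■$$

If $N$ is invariant under sign changes, the theorem says that $N$ is equivalent to $L_1$ outside $I$. For general norms we can apply Elton's theorem [6]. It states that if $n$ vectors of norm at most 1 satisfy $\mathbf E\|\sum\sigma_iv_i\|\ge\delta n$, then some $c(\delta)n$ of them satisfy $\|\sum a_iv_i\|\ge c(\delta)\sum|a_i|$ for all real $a_i$. Hence every successful norm is equivalent to $L_1$ on a constant fraction of the coordinates.

### 3.2. Reproducing the mistakes of $L_1$

**Passing to a subset of coordinates.** We begin by making the norm homogeneous along its coordinates.

**Definition 2** *A seminorm $M$ on finitely supported sequences is* spreading *if inserting or deleting zero entries does not change it. We always assume $M(e_1)\le1$.*

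The next lemma is the spreading model construction of Brunel and Sucheston [2].

**Lemma 3.6** *Let $N_1,N_2,\dots$ be norms in dimensions tending to infinity, with $N_j(e_i)\le1$ for all $i,j$. There are norms $M_n$ on $\mathbb R^n$, each the restriction of some $N_j$ to $n$ coordinates, such that a subsequence of $(M_n)$ converges pointwise to a spreading seminorm.*

*Proof.* The seminorms on $\mathbb R^r$ bounded by $L_1$ form a compact set under uniform distance on the $L_1$ unit ball. Given $n$, partition this set, for each $r\le n$, into finitely many cells of diameter at most $1/n$. Color each increasing $r$-tuple of coordinates by the cell containing the restriction of $N_j$ to it.

For large $j$, Ramsey's theorem provides $n$ coordinates on which all $n$ colorings are constant. Let $M_n$ be the restriction to these. A diagonal argument gives a pointwise convergent subsequence, and its limit is spreading. ■

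**The structure of a spreading seminorm.** Fix a spreading $M$. Let $\omega_n=(1,-1,\dots,1,-1)\in\mathbb R^{2n}$, and define
$$\lambda=\lim_{n\to\infty}\frac{M(\omega_n)}{2n}\in[0,1].$$
By subadditivity, the limit exists and equals the infimum.

Call $g\in\mathbb R^n$ *dual* if $\langle g,y\rangle\le M(y)$ for all $y\in\mathbb R^n$. Dual vectors have entries in $[-1,1]$. Their negatives are dual, and, since $M$ is spreading, so are their subsequences. Part (b) below uses the pattern-selection argument familiar from Rosenthal's $\ell_1$ theorem [15]. The point is that the same $\lambda$ appears in both parts.

**Lemma 3.7** *(a) For every $\delta>0$ there is a $D$ such that every dual vector, of any length, can be written as $r+u$. Here $\|u\|_\infty\le\lambda+\delta$, $\|r\|_\infty\le1$, and $r$ is constant on each of at most $D$ intervals that partition the coordinates.*

*(b) $M(y)\ge\lambda\|y\|_1$ for all $y$.*

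*Proof.* (a) Choose $n$ with $M(\omega_n)\le2n(\lambda+\delta)$. Cut the dual vector greedily, from left to right, into maximal intervals of oscillation at most $2(\lambda+\delta)$. The union of two consecutive intervals contains two entries differing by more than this amount.

If there were $4n$ intervals, we would obtain $2n$ such pairs, one after another. In $n$ of them the difference has the same sign. These form a dual vector $g'$ with $|\langle g',\omega_n\rangle|>2n(\lambda+\delta)$, which is impossible. So we may take $D=4n$, and let $r$ be the midrange on each interval.

(b) Let $0<\delta\le1$, and let $g$ be dual with $\langle g,\omega_n\rangle=M(\omega_n)\ge2\lambda n$. The differences $g_{2l-1}-g_{2l}$ are at most 2, so at least $\delta n/3$ of them are at least $2\lambda-\delta$. Let $y\in\mathbb R^m$. For large $n$, the pigeonhole principle gives $m$ of these pairs that lie entrywise within $\delta$ of a single pair $(p,p')$ with $p-p'\ge2\lambda-\delta$.

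From the $l$th of them, select the first entry if $y_l\ge0$ and the second otherwise. This gives a dual vector $g'$. The opposite selections give a dual vector $g''$. Hence
$$2M(y)\ge\langle g'-g'',y\rangle\ge(2\lambda-3\delta)\|y\|_1 .$$
Now let $\delta\to0$. ■

The piecewise constant part has little effect on noise. Suppose $w\in\mathbb R^n$ has independent centered entries of bounded variance. Even if $r$ depends on $w$, Doob's inequality gives
$$\mathbf E|\langle r,w\rangle|\le2D\,\mathbf E\max_{l\le n}|w_1+\dots+w_l|=O(D\sqrt n). \tag{3}$$

**Hiding an instance among copies.** We now surround an instance by many independent copies of its noise. This makes $M$ treat it as $L_1$ would.

**Lemma 3.8** *Let $x\in\mathbb R^n$ have independent symmetric coordinates of finite variance, and an everywhere positive density $f$. Let $\mu\in\mathbb R^n$ satisfy $\sum_i\mu_i=0$. Let $w$ be the concatenation of independent copies $x^1,\dots,x^m$ of $x$. Choose $\ell\in\{1,\dots,m\}$ uniformly and independently, and let $\mu^\ell$ equal $\mu$ on block $\ell$ and zero elsewhere. Then, as $m\to\infty$,*
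$$Q_M(w,\mu^\ell)-\lambda\,Q_1(x^\ell,\mu)\to0\quad\text{in probability.}$$

*Proof.* Let $g$ be the subgradient of $M$ on $\mathbb R^{nm}$, and define
$$\xi(w,\ell)=\langle g(w)-\lambda\operatorname{sign}w,\ \mu^\ell\rangle .$$
Then $|\xi|\le2\|\mu\|_1$. Integrating subgradients along a segment gives
$$Q_M(w,\mu^\ell)-\lambda Q_1(x^\ell,\mu)=\int_0^1\xi(w+s\mu^\ell,\ell)\,ds . \tag{4}$$

We first show that $\xi(w,\ell)\to0$ in probability. Fix $\delta>0$, and write $g(w)=r+u$ by Lemma 3.7(a). Since $|u_i|\le\lambda+\delta$,
$$|w_i|\,|u_i-\lambda\operatorname{sign}w_i|\le(\lambda+2\delta)|w_i|-u_iw_i .$$
By Lemma 3.7(b), $\langle u,w\rangle\ge\lambda\|w\|_1-\langle r,w\rangle$. Summing over $i$ and using (3), we get
$$\mathbf E\sum_i|w_i|\,|u_i-\lambda\operatorname{sign}w_i|\le2\delta m\,\mathbf E\|x\|_1+o(m).$$
On all but at most $D$ blocks, $r$ is constant and hence orthogonal to $\mu^\ell$. Putting $\zeta=\min(1,\min_i|x^\ell_i|)$ and averaging over blocks, we obtain
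$$\mathbf E\big[\zeta\,|\xi(w,\ell)|\big]\le2\delta\|\mu\|_\infty\mathbf E\|x\|_1+o(1).$$
Here $\delta$ is arbitrary. Also, $\zeta$ is almost surely positive, with a law that does not depend on $m$. Therefore $\xi(w,\ell)\to0$ in probability.

For fixed $s$, the law of $(w+s\mu^\ell,\ell)$ has density $f(x^\ell-s\mu)/f(x^\ell)$ with respect to that of $(w,\ell)$. This ratio is integrable, and its law does not depend on $m$. So $\xi(w+s\mu^\ell,\ell)\to0$ in probability as well. By bounded convergence, the expected absolute value of (4) tends to zero. ■

We can now combine the two parts.

**Theorem 3.9** *For all $\Delta,h\ge1$ and $\gamma>0$ there is a $d_0$ such that every norm $N$ on $\mathbb R^d$, $d\ge d_0$, satisfies*
$$\mathrm{err}_0(N;\Delta,h)>\varepsilon^*(\Delta,h)-\gamma .$$
*Consequently $\inf_N\mathrm{err}_0(N;\Delta,h)\to\varepsilon^*(\Delta,h)$ as $d\to\infty$.*

*Proof.* Suppose that norms $N_j$, in dimensions tending to infinity, have error at most $\varepsilon^*-\gamma\le1/2-\gamma$. Scale them so that $\max_iN_j(e_i)=1$, and let $M$ be the limit from Lemma 3.6.

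We first check that $\lambda>0$. Theorem 3.5 passes to the limit and gives $\mathbf E\,M(\sigma_1,\dots,\sigma_n)\ge c(n-C)$. By Lemma 3.7(a) and (3), the same expectation is at most $(\lambda+\delta)n+o(n)$ for every $\delta>0$. Hence $\lambda\ge c$.

Take a law in $\mathcal F_0$ and a $(\Delta,h)$-separated $\mu$ such that
$$\Pr[Q_1(x,\mu)<0]>\varepsilon^*-\gamma . \tag{5}$$
We make two changes, both of which preserve this strict inequality.

First, condition each coordinate on a long symmetric interval, and mix in the law of $z_i/2$ with a small weight. This is an arbitrarily small change in total variation. The new law is in $\mathcal F_0$, and has finite variance and a positive density.

Second, append $n'$ coordinates with noise $z_i/2$. On each of them, set the entry of $\mu$ to $-1/n'$ times the sum of its original entries. The entries of $\mu$ now sum to zero, and for large $n'$ the vector is still $(\Delta,h)$-separated. By (1), the new coordinates contribute $O(1/n')$ to both the mean and the variance of $Q_1$. So (5) persists for large $n'$.

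Now apply Lemma 3.8. Since $\lambda>0$, there are $m$ and a fixed $\ell$ with $\Pr[Q_M(w,\mu^\ell)<0]>\varepsilon^*-\gamma$. By Fatou's lemma, the same holds with $M$ replaced by one of the restrictions converging to it. Padding $w$ and $\mu^\ell$ with zeros, we find that some $N_j$ has error greater than $\varepsilon^*-\gamma$. This is a contradiction. The limit follows because $L_1$ is itself a candidate in the infimum. ■

**More than two components.** For $k$ pairwise $(\Delta,h)$-separated centers, define the error as the largest probability that a point from one component is strictly closer to another center. Theorem 3.9 holds for this error too, whenever the value for $L_1$ is at most $1/2$.

Indeed, adding distant multiples of $(1,\dots,1)$ as centers shows that for $d>h^2$ this error is at least the two-center error. So again $\lambda>0$. We then pad every center so that its entries sum to zero, and apply Lemma 3.8 to the $k-1$ differences simultaneously.

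## 4. Minimal separation results

For $\alpha>0$, a given coordinate can no longer produce a huge outlier with constant probability. An outlier of size $t$ requires about $t^\alpha$ heavy-tailed coordinates, and $\mu$ must be spread over all of them. Accounting for this gives a bound for every norm and every tail exponent.

**Theorem 4.1** *Suppose $\mathrm{err}_\alpha(N;\Delta,h)\le1/2-\gamma$. Let $A$ be any set of $n\ge1$ coordinates, and let $B=\mathbf E\,N(z_A)/\min_{i\in A}N(e_i)$. Then, for some $c=c(\gamma,h)>0$,*
$$\Delta\ge c\,\min\Big(\sqrt{\frac nB},\ \frac n{B^{1+\alpha/2}}\Big).$$

*Proof.* Scale $N$ so that $\min_{i\in A}N(e_i)=1$. Note that $B\ge1$. Put
$$\beta=\frac\gamma{10},\quad K=\Big\lceil\ln\frac1\beta\Big\rceil,\quad t=\frac{2B}{\beta^2},\quad m=C_0\max(B^\alpha,\Delta^2),\quad\tau=\frac{2\Delta}{\sqrt m},\quad\theta=\frac{\beta^4\tau}K,$$
where $C_0=C_0(\gamma,h)$ is sufficiently large. Since $\tau\le2/\sqrt{C_0}$, we may assume $\tau\le1/2$ and $\tau^2\le\beta\theta$.

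If $m>n$, then either $\Delta^2>n/C_0$, or $n/B^{1+\alpha/2}\le n/B^\alpha<C_0\le C_0\Delta$. The theorem holds in both cases, so assume $m\le n$.

Let $J$ contain each element of $A$ independently with probability $m/n$. Let $H$ contain each element of $J$ independently with probability $K/m$. Put
$$x=tz_H+\tfrac12z_{A\setminus H}.$$
For large $C_0$ we have $K/m\le t^{-\alpha}/4$. Hence, given $J$, for all $u\ge1$,
$$\Pr[|x_i|\ge u]\le e^{-2u}+\tfrac14t^{-\alpha}e^{-u/t}\le\frac1{2u^\alpha}.$$
Here we used $u^2e^{-2u}\le1/4$ and $y^\alpha e^{-y}\le1$. So the conditional law of $x$ is in $\mathcal F_\alpha$.

Let $\mu$ have independent entries uniform on $[-\tau,\tau]$ on $J$, and zero elsewhere. Unconditionally, $\|\mu\|_2^2$ has mean $4\Delta^2/3$ and variance at most $m\tau^4=16\Delta^4/m$. So with probability at least $1-\beta$ we have $\|\mu\|_2\ge\Delta$, in which case the slope is at least $\sqrt m/2\ge h$. Conditioning on $(J,\mu)$ gives
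$$\Pr[Q_N(x,\mu)<0]\le1/2-\gamma+\beta . \tag{6}$$

Now condition on $H$ instead. The entries of $\mu$ are symmetric, and independent of each other and of $x$. Outside $H$, their variance is at most $(m/n)\tau^2/3=4\Delta^2/(3n)$. Lemma 3.2, the triangle inequality and contraction give
$$\mathbf E\,Q_N(x,\mu)\le\frac{6\Delta^2B}n+\frac{\tau^2B}t\le\frac{6\Delta^2B}n+\beta\theta .$$
With probability at least $1-2\beta$ we have $1\le|H|\le K/\beta$. Lemma 3.3 therefore gives $\Pr[|\langle g(x),\mu\rangle|>\theta]\ge1-7\beta$. By Lemma 3.1,
$$\Pr[Q_N(x,\mu)<0]\ge\frac12-5\beta-\frac{6\Delta^2B}{n\theta}.$$
Comparison with (6) yields $6\Delta^2B\ge4\beta n\theta$. Substituting the values of $\theta$, $\tau$ and $m$, we get $\Delta\max(B^{\alpha/2},\Delta)\ge c'n/B$, and the theorem follows. ■

Recall that $N$ has *type $q$* with constant $T$, where $1\le q\le2$, if
$$\mathbf E\,N\Big(\sum\sigma_iv_i\Big)\le T\Big(\sum N(v_i)^q\Big)^{1/q}$$
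for all vectors $v_i$. This property is unchanged by invertible linear maps of the data. For $p\le2$, the norm $L_p$ has type $p$ with constant 1. Lemma 2.2 thus shows that the threshold in the next statement cannot be lowered.

**Corollary 4.2** *Fix $\gamma,h,T$ and $q\in(1+\alpha/2,2]$. If a norm $N$ on $\mathbb R^d$ has type $q$ with constant $T$, and $\mathrm{err}_\alpha(N;\Delta,h)\le1/2-\gamma$, then*
$$\Delta=\Omega\big((d/\log d)^\kappa\big),\qquad\text{where }\kappa=\min\Big(\frac{q-1}{2q},\ 1-\frac{2+\alpha}{2q}\Big)>0 .$$

*Proof.* We may assume $\Delta\le d$. By Lemma 3.4, there is a set $A$ of $n=\Omega(d/\log d)$ coordinates on which $N(e_i)$ varies by at most a factor of 2. The type inequality, applied conditionally on the $|z_i|$, gives $B\le4Tn^{1/q}$. Now apply Theorem 4.1. ■

Near the Euclidean norm, Theorem 4.1 is tight up to a constant factor.

**Corollary 4.3** *Fix $1\le\alpha<2$, $h\ge1$ and $0<\varepsilon<1/2$. Among norms with $\|x\|_2\le N(x)\le2\|x\|_2$, the least separation at which $\mathrm{err}_\alpha(N;\Delta,h)\le\varepsilon$ can be achieved is $\Theta(d^{(2-\alpha)/4})$.*

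*Proof.* For the lower bound, apply Theorem 4.1 to all coordinates, with $B\le2\sqrt{2d}$. The upper bound is attained by $\|x\|_2+\|x\|_1/\sqrt d$, as shown in Lemma A.1. ■

For comparison, the Cauchy example of [5] shows that $L_2$ itself needs separation $\Omega(\sqrt d)$ on $\mathcal F_1$.

**Identical coordinates: an example.** Our lower bounds use coordinates with different laws, and this is necessary. Let $0<\eta\le1$ and $N(x)=\|x\|_2+\eta\|x\|_1/\sqrt d$. Let $x$ be drawn from $\mathcal F_0$ with identically distributed coordinates, and let $\|\mu\|_2=\Delta$ with slope at least $\Delta$. Then
$$Q_N\ge\langle x/\|x\|_2,\mu\rangle+\eta Q_1/\sqrt d .$$
By symmetry and exchangeability, the first term has mean zero and variance $\Delta^2/d$. Chebyshev's inequality and (2) bound the error by $128/(\eta\Delta)^2$. So for identical coordinates, a norm within a factor $1+\eta$ of $L_2$ succeeds at a dimension-free separation, however heavy the tails are.

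## 5. Conclusions and Open Problems

We have shown that when only the median radius is bounded, $L_1$ is an asymptotically minimax norm for nearest-center classification, and every successful norm resembles it. For power-law tails, the tail exponent determines the largest Rademacher type that a successful norm can approach.

Several questions remain. Theorem 3.9 relies on Ramsey's theorem and gives no useful bound on $d_0$. Is a polynomial bound possible? Corollary 4.2 leaves open the endpoint $q=1+\alpha/2$, and we do not know which norm is exactly minimax on $\mathcal F_\alpha$ for $\alpha>0$. Finally, our proofs use convexity throughout. It would be interesting to know whether a non-convex homogeneous distance can have limiting error below $\Phi(-\Delta/4)$.

## A. Tightness: Two Constructions

The first construction completes the proof of Corollary 4.3.

**Lemma A.1** *Let $1\le\alpha<2$, $\varepsilon>0$ and $N(x)=\|x\|_2+\|x\|_1/\sqrt d$. There is a $C=C(\alpha,\varepsilon)$ such that $\mathrm{err}_\alpha(N;Cd^{(2-\alpha)/4},1)\le\varepsilon$.*

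*Proof.* Let $\|\mu\|_2=\Delta$, and let $T=T(\varepsilon)\ge1$ be large. Write $\mu=\mu'+\mu''$, where $\mu'$ contains the entries of absolute value at most $T$. This splitting follows [5, Lemma 2.2]. Put $\rho=\|\mu'\|_2$. We use four estimates, each of which holds with probability at least $1-\varepsilon/4$. Note that $\Pr[|x_i|\ge u]\le\min(u^{-1},u^{-\alpha})$ for all $u>0$.

*Small entries in $L_1$.* By (1) and Chebyshev's inequality, they contribute at least $\rho^2/(4T)-2\rho/\sqrt\varepsilon$ to $Q_1$.

*Large entries in $L_1$.* We have $q_i\ge|\mu_i|-2\min(|x_i|,|\mu_i|)$, and
$$\mathbf E\min(|x_i|,|\mu_i|)\le1+\ln|\mu_i|\le|\mu_i|\,\frac{1+\ln T}T .$$
For large $T$, Markov's inequality shows that they contribute at least $\|\mu''\|_1/2\ge(\Delta-\rho)/2$. Adding the two contributions, once $\Delta$ exceeds a constant we have
$$Q_1\ge\rho^2/(8T). \tag{7}$$

*Large entries in $L_2$.* The probability that some $|x_i\mu''_i|$ exceeds $y$ is at most $\|\mu''\|_1/y$. The sum of the terms $x_i\mu_i''$ truncated at $y$ is centered, with variance at most $2y\|\mu''\|_1$. Taking $y=12\|\mu''\|_1/\varepsilon$ gives, for large $T$,
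$$|\langle x,\mu''\rangle|\le y\le\frac{12\Delta^2}{\varepsilon T}\le\frac{\Delta^2}8 .$$
If $\rho=0$, this already gives $Q_2>0$, and we are done. So assume $\rho>0$.

*Small entries in $L_2$.* Let $u_l=2^lu_0$ for $l\ge0$, and let $Z_l=\sum_i\mu'_ix_i\mathbf 1[|x_i|\le u_l]$. Then $\mathbf E Z_l^2\le2\rho^2u_l^{2-\alpha}/(2-\alpha)$. Markov's inequality applied to $\sum_lZ_l^2/u_l^2$ gives
$$|Z_l|\le C_1\rho\,u_0^{-\alpha/2}u_l\qquad\text{for all }l,$$
where $C_1=C_1(\alpha,\varepsilon)$. Choose $u_0$ so that $C_1\rho\,u_0^{1-\alpha/2}=\Delta^2/8$.

The least $l$ with $u_l\ge\|x\|_\infty$ has $Z_l=\langle x,\mu'\rangle$ and $u_l\le u_0+2\|x\|_2$. Hence
$$Q_2=\frac{2\langle x,\mu\rangle+\Delta^2}{\|x+\mu\|_2+\|x\|_2}>-4C_1\rho\,u_0^{-\alpha/2}=-C_2\,\rho\Big(\frac\rho{\Delta^2}\Big)^{\alpha/(2-\alpha)}\ge-C_2\,\rho^2\Delta^{-2/(2-\alpha)},$$
where $C_2=C_2(\alpha,\varepsilon)$. The last step uses $\rho\le\Delta$ and $\alpha\ge1$. By (7), $Q_N=Q_2+Q_1/\sqrt d$ is positive as soon as $\Delta^{2/(2-\alpha)}\ge8TC_2\sqrt d$. ■

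The second construction shows that Theorem 3.5 is false without the random signs.

**Lemma A.2** *Let $N(x)=\max\{\langle g,x\rangle:\|g\|_\infty\le1,\ |\sum_ig_i|\le3\Delta^2\sqrt d\}$. Then $N(e_i)=1$ and $N(1,\dots,1)\le3\Delta^2\sqrt d$, but $\mathrm{err}_0(N;\Delta,\Delta)=O(1/\Delta)$ uniformly in $d$.*

*Proof.* The first two claims are immediate. Let $\|\mu\|_2=\Delta$, so that every $|\mu_i|\le1$. For $\mu_i\ne0$, the event $-x_i/\mu_i\in(0,1/2)$ has probability at least $|\mu_i|/8$, by (1). Thin these events with independent coins so that their probabilities are exactly $|\mu_i|/8$. Let $F$ be the set of indices at which they occur. Then $\mathbf E|F|\le\Delta\sqrt d/8$.

Let $g$ be $\operatorname{sign}x$ with the entries in $F$ reversed. With probability $1-O(1/\Delta)$, both $|F|$ and $|\sum_i\operatorname{sign}x_i|$ are at most $\Delta^2\sqrt d$. Then $g$ is feasible, and
$$Q_N(x,\mu)\ge\langle g,x+\mu\rangle-\|x\|_1\ge\langle\operatorname{sign}x,\mu\rangle+\sum_{i\in F}|\mu_i| .$$
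The right side has mean $\Delta^2/8$ and variance $O(\Delta^2)$. It is therefore positive with probability $1-O(1/\Delta^2)$. ■
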